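# Fault-Tolerant Multi-Agent Optimization with a Limit: Optimal Restartable Algorithms in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Byzantine multi-agent optimization, $n$ agents hold convex cost functions and up to $f$ agents are faulty. The set $\mathcal N$ of non-faulty agents must agree on a minimizer of a convex combination of their own costs, with as many weights as possible bounded away from 0. For scalar arguments, an iterative algorithm of Su and Vaidya attains the optimal number, $|\mathcal N|-f$. That algorithm is *restartable*: it works from arbitrary states and from any starting round. Its estimates, however, may keep moving forever. We ask how many weights a restartable algorithm can guarantee if the estimates must have a limit.

We answer this question for deterministic synchronous algorithms and smooth convex costs on $\mathbb R^d$ with bounded gradients and compact sets of minimizers. In a complete network, the task is solvable if and only if $n>(d+2)f$, and the optimal number of weights is $|\mathcal N|-(d+1)f$. Thus, for $d=1$, a limit costs exactly $f$ weights. We also determine the optimal number for every directed network whose topology is known to the agents.

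The impossibility result allows unlimited memory and communication. The matching algorithm keeps a single real number between iterations, which is a position on a space-filling curve. It needs no redundancy among the costs. In a complete network it uses one round per iteration and no Byzantine broadcast. Its guarantee is asymptotic, and we claim no convergence rate for it.

**Keywords:** Distributed optimization; Byzantine faults; self-stabilization; directed networks

## 1. INTRODUCTION

In multi-agent optimization, each agent $i$ holds a convex cost function $h_i:\mathbb R^d\to\mathbb R$, and the agents cooperate to minimize the average cost. When up to $f$ agents may be Byzantine faulty, even the average over the non-faulty agents $\mathcal N$ cannot be minimized. Su and Vaidya [17, 19] therefore proposed the following goal:

$$\text{output } x\in\operatorname{argmin}\sum_{i\in\mathcal N}\alpha_ih_i\quad\text{for some probability vector }\boldsymbol\alpha\text{ on }\mathcal N. \tag{1}$$

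They measure a solution by the number of agents that it represents.

**Definition 1** ([19]). *A probability vector $\boldsymbol\alpha$ on $\mathcal N$ is $(\beta,\gamma)$-admissible if it has at least $\gamma$ entries of size at least $\beta$.*

**Theorem 1** ([17, 19]). *Let $d=1$, and consider a synchronous complete network with $n>3f$. For $\beta>0$, no algorithm guarantees $\gamma>|\mathcal N|-f$. Under the iterative algorithm SBG, the differences between non-faulty estimates tend to 0. So does their distance to the set of solutions of (1) with $\left(\frac1{2(|\mathcal N|-f)},|\mathcal N|-f\right)$-admissible weights.*

SBG remembers only its current estimate, and its guarantee holds from any states and any starting round. It therefore recovers from corrupted memory and adapts when a cost function is replaced. We call such a guarantee *restartable*. On the other hand, as noted in [19], the estimates need not converge. The faulty agents may steer them back and forth forever, which matters when the estimate is a meeting point for robots or a deployed model.

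This leads to the question studied here. *How many agents can a restartable algorithm represent if its estimates must converge?*

Our contributions, under the assumptions of Section 2, are as follows.

- **The exact answer.** For every known directed network and every $d$, we determine the largest $\gamma$ for which a deterministic restartable algorithm can guarantee a limit (Theorems 2 and 3). In a complete network it is $|\mathcal N|-(d+1)f$, and $n>(d+2)f$ is necessary and sufficient.
- **A one-number algorithm for vector arguments.** The optimum is attained, with $\beta=\frac1{(d+1)\gamma}$, by an iterative algorithm whose state is one real number. Vector arguments were left open in [19] because the set of solutions need not be convex. Our algorithm never averages estimates in $\mathbb R^d$, so it does not need this convexity.
- **The cause of the oscillation.** In [19], the missing limit is attributed to inconsistent messages from faulty agents. We show that forbidding such messages is neither sufficient nor necessary. In complete networks with $n>(d+2)f$, our bound applies to every algorithm that adapts to changed costs, even with randomization and Byzantine broadcast (Theorem 4). Conversely, for $d=1$ and a prescribed start, a variant of SBG converges geometrically with all $|\mathcal N|-f$ weights and without broadcast (Theorem 5).

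For scalar arguments in a complete network, any two of the following are therefore achievable, but not all three: $|\mathcal N|-f$ weights, restartability, and a limit.

**Organization.** Section 2 defines the model, and Section 3 reviews earlier work. Section 4 gives the algorithm and the main theorems, which are proved in Sections 5 and 6. Section 7 treats scalar arguments, and Section 8 lists open problems.

## 2. SYSTEM MODEL, ASSUMPTIONS AND NOTATIONS

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a directed graph $G$ known to all of them. They proceed in synchronous rounds and share the round number. We assume $f\ge1$ and $n>3f$. A *fault set* is any set of at most $f$ agents. In a given execution, $\mathcal F$ is the set of faulty agents and $\mathcal N=\mathcal V\setminus\mathcal F$. Faulty agents may send arbitrary messages.

We use the assumptions of [19] on the costs, in dimension $d\ge1$. Each $h_i$ is convex and differentiable, and its set of minimizers is non-empty and compact. Its gradient is $L$-Lipschitz and has Euclidean norm at most $L$.

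**Algorithms.** Each agent has a state, taken from an arbitrary set, which determines its estimate $x_j\in\mathbb R^d$. It also has read-only access to its whole cost function. We place no limit on memory, computation or message size. Algorithms are deterministic except in Theorem 4.

The target $|\mathcal N|-f$ in Theorem 1 depends on $\mathcal F$. We accordingly let $\beta$ and $\gamma$ be functions of the fault set, with $\beta(F)>0$ and $\gamma(F)$ a positive integer. Inequalities between such functions are meant pointwise. The set of valid outputs of an execution is

$$Y=\bigcup_{\boldsymbol\alpha\ \text{is}\ (\beta(\mathcal F),\gamma(\mathcal F))\text{-admissible}}\operatorname{argmin}\sum_{i\in\mathcal N}\alpha_ih_i .$$

**Definition 2.** *An execution* settles *if all non-faulty estimates converge to one point of $Y$. A* restartable $(\beta,\gamma)$-solver *is an algorithm all of whose executions settle, whatever the starting round and the starting states.*

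**Reach sets.** For $X\subseteq\mathcal V$ and $j\notin X$, let $R_j(X)$ be the set of agents that have a directed path to $j$ avoiding $X$ [15, 21]. This set contains $j$.

**Definition 3.** *For a fault set $F$ and an integer $k\ge1$, let*

$$\Gamma_k(F)=\min\ \Big|\bigcap_{a=1}^kR_{j_a}(B\cup F_a)\Big|,$$

*where $F_1=F$, and the minimum is over all fault sets $B,F_2,\dots,F_k$ and all agents $j_a\notin B\cup F_a$.*

Sets may be repeated, so $\Gamma_1\ge\Gamma_2\ge\cdots$. In a complete network $R_j(X)=\mathcal V\setminus X$, and hence

$$\Gamma_k(F)=\max\{0,\ n-|F|-kf\}. \tag{2}$$

Fix the actual faulty set $\mathcal F$. For a fault set $F$, an *$F$-core* is any set $R_j(\mathcal F\cup F)$ with $j\notin\mathcal F\cup F$. Every core is a subset of $\mathcal N$ and has at least $\Gamma_1(\mathcal F)$ elements. If $S_a$ is an $F_a$-core for $a=1,\dots,k$, then taking $B=\mathcal F$ in Definition 3 gives

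$$|S_1\cap\dots\cap S_k|\ \ge\ \max_a\Gamma_k(F_a). \tag{3}$$

**Capped averages.** For vectors $g=(g_i)$ and a set $S$ of at least $\gamma$ agents, define

$$K_\gamma(S;g)=\Big\{\sum_{i\in S}\alpha_ig_i:\ 0\le\alpha_i\le\tfrac1\gamma,\ \sum_{i\in S}\alpha_i=1\Big\}.$$

This set is compact and convex, and it grows with $S$. It contains the mean of the $g_i$ over every subset of $S$ of size at least $\gamma$. We write $\nabla h(x)$ for the family $(\nabla h_i(x))_{i\in\mathcal N}$, and $Dist$ for the Euclidean distance from a point to a set.

## 3. RELATED WORK

The closest work is that of Su and Vaidya. In [17] they obtain a limit with $|\mathcal N|-f$ weights by using Byzantine broadcast and checking each agent's gradients for consistency. They also observe that their algorithms with less memory have no limit. In [18] they study scalar algorithms in directed networks. Sundaram and Gharesifard [20] analyze a related filtering algorithm, and show that long alternating phases can make consensus-based gradient dynamics oscillate. We use the same alternation idea. Those observations concern particular algorithms. We know of no earlier bound on the number of weights compatible with a limit for all restartable algorithms.

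For vector arguments, Kuwaranancharoen, Xin and Sundaram [12] guarantee convergence to a bounded region containing the non-faulty optimum. Exact solutions are known when the costs are redundant; see, for example, [9]. Neither kind of result solves (1) for general costs. Boudou et al. [2] show that only affine rules for aggregating gradient vectors always preserve monotonicity. This obstructs a direct extension of the scalar analysis.

Byzantine vector consensus has threshold $n>\max\{3,d+1\}f$ for exact agreement in synchronous systems, and $n>(d+2)f$ for approximate agreement in asynchronous systems [13]. We obtain the asynchronous threshold in a synchronous system. The requirement behind it, that one output must suit many possible views, resembles the similarity condition of Civit et al. [4] for partial synchrony. Restartability is a form of self-stabilization, which has been combined with Byzantine faults in work such as [5]. Inputs that change finitely often appear in [1].

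Several of our tools are borrowed. Trimming comes from approximate agreement [6, 19]. Reach sets and consistency tests along paths come from [15, 21], and $\Gamma_2\ge1$ is the *3-reach* condition of [15]. The sets $K_\gamma$ are zonoid trimmed regions [11], and capped combinations of gradients are used in [10]. Lemma 1 is a weighted relative of Greenberg's theorem on supermajority equilibria [8]. The simulation in Section 6 follows the method of [7]. Searching along a space-filling curve, with steps controlled by its Hölder exponent, is classical in fault-free optimization [3, 16]. Here the search must work for agents that never exactly agree on their position.

## 4. BYZANTINE CURVE SEARCH

The agents move forward along a curve that visits every point of $\mathbb R^d$ again and again. Their speed reflects the evidence that the current point is invalid. Faulty agents can fabricate such evidence at many valid points. The following lemma provides a point at which they cannot.

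**Lemma 1.** *Let $\gamma\le\Gamma_{d+1}$, and fix $\mathcal F$ and the non-faulty costs. There is a point $x^*\in\mathbb R^d$ such that $0\in K_{\gamma(F)}(S;\nabla h(x^*))$ for every fault set $F$ and every $F$-core $S$.*

The next lemma turns capped weights into admissible weights.

**Lemma 2.** *Let $\gamma$ be a positive integer. If $0\in K_\gamma(\mathcal N;\nabla h(x))$, then $x$ minimizes $\sum_{i\in\mathcal N}\alpha_ih_i$ for some $\left(\frac1{(d+1)\gamma},\gamma\right)$-admissible $\boldsymbol\alpha$ whose entries are all at most $1/\gamma$.*

The two lemmas are proved in Appendices A and B. Appendix C constructs a map $\psi:\mathbb R\to\mathbb R^d$ and a constant $H$ with the following properties.

- **(C1)** If $|s-s'|\le1$, then $\|\psi(s)-\psi(s')\|\le H|s-s'|^{1/d}$.
- **(C2)** Every point of $\mathbb R^d$ equals $\psi(s)$ for arbitrarily large values of $s$.

All our algorithms communicate through the procedure below. It takes $n-1$ rounds and is defined whenever $\gamma\le\Gamma_1$.

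---

**Exchange**$(s_j,g_j)$ at agent $j$, where $s_j\in\mathbb R$ and $g_j\in\mathbb R^d$

**Step 1.** Send $(s_j,g_j)$ along every simple directed path starting at $j$, including the path of length zero, and relay the pairs of other agents. Accept the pair for a path only from the preceding agent on that path. Replace a missing or malformed pair by $(0,0)$.

**Step 2.** Call a fault set $F\not\ni j$ *plausible* if, for each $i\in R_j(F)$, all paths from $i$ to $j$ that avoid $F$ delivered the same pair. Denote this pair by $(s_i^F,g_i^F)$.

**Step 3.** With $F$ ranging over the plausible sets, compute

$$\overline s_j=\min_F\max_{i\in R_j(F)}s_i^F,\qquad \underline s_j=\max_F\min_{i\in R_j(F)}s_i^F,\qquad \widetilde s_j=\tfrac12(\overline s_j+\underline s_j).$$

**Step 4.** For each plausible $F$, let $p_F$ be the point of $K_{\gamma(F)}(R_j(F);g^F)$ nearest to 0. Let $\widetilde g_j$ be a longest vector among the $p_F$, breaking ties by a fixed rule. Return $(\widetilde s_j,\widetilde g_j)$.

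---

**Complete networks.** Here we use a one-round version. Pairs are sent on direct links only, every fault set $F$ is declared plausible, and $R_j(F)$ is read as $\mathcal V\setminus F$ even when $j\in F$. Then $\widetilde s_j$ is exactly the Trim function of [19], the midpoint of the $(f+1)$-th smallest and $(f+1)$-th largest values.

For $\gamma=\Gamma_{d+1}$, the length of $\widetilde g_j$ is also given by trimming. Every compact convex set $K$ satisfies $Dist(0,K)=\max_{\|u\|\le1}\min_{y\in K}\langle u,y\rangle$. Hence $\|\widetilde g_j\|$ is the maximum, over $\|u\|\le1$, of the mean of the received numbers $\langle u,g_i\rangle$ after the $f$ smallest and the $(d+1)f$ largest are deleted.

We now state the algorithm. Its step sizes are any positive numbers with $\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$.

---

Algorithm **BCS** for agent $j$ in iteration $t$

The state is $s_j[t]\in\mathbb R$, and the estimate is $x_j[t]=\psi(s_j[t])$.

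**Step 1.** Compute $(\widetilde s_j,\widetilde g_j)=\mathrm{Exchange}\big(s_j[t],\nabla h_j(x_j[t])\big)$.

**Step 2.** Set

$$s_j[t+1]=\widetilde s_j+\lambda[t]\,\min\{1,\|\widetilde g_j\|\}^d. \tag{4}$$

---

Our main results are the following.

**Theorem 2.** *If $\gamma\le\Gamma_{d+1}$, then BCS is a restartable $\left(\frac1{(d+1)\gamma},\gamma\right)$-solver.*

**Theorem 3.** *If $\gamma(F)>\Gamma_{d+1}(F)$ for some fault set $F$, then there is no deterministic restartable $(\beta,\gamma)$-solver for any $\beta>0$.*

Combining them with (2) gives the answer for complete networks.

**Corollary 1.** *In a complete network, a deterministic restartable solver exists if and only if $n>(d+2)f$. In that case the largest achievable $\gamma$ is $|\mathcal N|-(d+1)f$.*

### Interpretation of Theorems 2 and 3

*Optimality.* The single choice $\gamma=\Gamma_{d+1}$ is optimal for all fault sets at once. No gain for one fault set can be bought by a loss for another. Moreover, every probability vector on $\mathcal N$ is $(1/n,1)$-admissible. So if $\Gamma_{d+1}(F)=0$ for some $F$, Theorem 3 rules out a restartable solver even for problem (1) with no condition on the weights.

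*Limit.* The faulty agents may influence which point of $Y$ is reached, but they cannot prevent convergence. The limit need not be $x^*$, and the agents never identify $x^*$. That point acts only as a barrier on the curve.

## 5. CORRECTNESS OF THEOREM 2

We first record what Exchange guarantees. The hypotheses of the next lemma follow from $1\le\gamma\le\Gamma_{d+1}$.

**Lemma 3.** *Suppose that $\gamma\le\Gamma_1$ and $\Gamma_2\ge1$. Let the agents $i\in\mathcal N$ run Exchange on arbitrary pairs $(s_i,g_i)$, and let $m$ and $M$ be the least and greatest of their $s_i$. For all $j,k\in\mathcal N$:*

1. *$m\le\widetilde s_j\le M$ and $|\widetilde s_j-\widetilde s_k|\le(M-m)/2$.*
2. *$\|\widetilde g_j\|\ge Dist\big(0,K_{\gamma(\mathcal F)}(\mathcal N;g)\big)$.*
3. *There are a fault set $F$ and an $F$-core $S$ such that every $y\in K_{\gamma(F)}(S;g)$ satisfies $\langle\widetilde g_j,y\rangle\ge\|\widetilde g_j\|^2$, and hence $\|\widetilde g_j\|\le\|y\|$.*

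**Proof.** A path of non-faulty agents delivers its pair unchanged. This has two consequences, and both also hold in the one-round version.

- (a) The set $\mathcal F$ is plausible at $j$. Moreover $R_j(\mathcal F)\subseteq\mathcal N$, and the pairs attributed under $\mathcal F$ are the true ones.
- (b) For each plausible $F$, the set $R_j(F)$ contains an $F$-core on which the pairs attributed under $F$ are the true ones. This core is $R_j(\mathcal F\cup F)$, or $\mathcal V\setminus(\mathcal F\cup F)$ in the one-round version.

By (a), $\overline s_j\le M$ and $\underline s_j\ge m$. By (b), there are cores $S$ and $S'$ with $\overline s_k\ge\max_{i\in S}s_i$ and $\underline s_j\le\min_{i\in S'}s_i$. In particular, all the upper and lower values lie in $[m,M]$. By (3), $S\cap S'\ne\emptyset$, so $\underline s_j\le\overline s_k$. Therefore

$$2(\widetilde s_j-\widetilde s_k)=(\overline s_j-\underline s_k)+(\underline s_j-\overline s_k)\le M-m .$$

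This proves part 1.

By (a), $p_{\mathcal F}\in K_{\gamma(\mathcal F)}(\mathcal N;g)$. Since $\|\widetilde g_j\|\ge\|p_{\mathcal F}\|$, part 2 follows.

For part 3, choose $F$ with $\widetilde g_j=p_F$, and let $S$ be the core given by (b). Then $K_{\gamma(F)}(S;g)$ lies in the convex set whose point nearest to 0 is $p_F$. Every $y$ in that set satisfies $\langle p_F,y-p_F\rangle\ge0$. ∎

Now fix an execution of BCS. If it starts in the middle of an iteration, that iteration merely leaves arbitrary real states, so we begin the analysis at the next one. Write

$$m[t]=\min_{i\in\mathcal N}s_i[t],\qquad M[t]=\max_{i\in\mathcal N}s_i[t],\qquad D[t]=M[t]-m[t].$$

### 5.1 Asymptotic Consensus

**Lemma 4.** *The sequence $m[t]$ is non-decreasing, and $D[t]\to0$.*

**Proof.** The term added in (4) lies in $[0,\lambda[t]]$. Lemma 3(1) thus gives $m[t+1]\ge m[t]$ and $D[t+1]\le D[t]/2+\lambda[t]$. The second inequality shows that $D[t]$ is bounded and that $\limsup D[t]\le\frac12\limsup D[t]$. ∎

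### 5.2 Convergence Analysis

We next show that the states cannot increase forever. It is not enough that the speed vanishes at $x^*$. Agents that lag behind report gradients from other points, and those reports could push the leading agents past $x^*$. We therefore keep the leading agent at least $D[t]$ away from the barrier.

**Lemma 5.** *The sequence $M[t]$ is bounded above.*

**Proof.** Let $C=\max\{1,(LH)^d\}$, and choose $t_1$ so that $C\lambda[t]\le1/8$ for all $t\ge t_1$. Let $x^*$ be given by Lemma 1. By (C2), there is an $s^*\ge M[t_1]+D[t_1]$ with $\psi(s^*)=x^*$. We prove by induction that

$$M[t]+D[t]\le s^*\qquad\text{for all }t\ge t_1. \tag{5}$$

Assume (5) at time $t$, and put $E=s^*-m[t]$. Then $D[t]\le E/2$, and $|s_i[t]-s^*|\le E$ for all $i\in\mathcal N$. We claim that

$$\min\{1,\|\widetilde g_j\|\}^d\le CE\qquad\text{for all }j\in\mathcal N. \tag{6}$$

This is clear if $E>1$. Otherwise, take $F$ and $S$ from Lemma 3(3). By Lemma 1, there is a probability vector $\boldsymbol\alpha$ on $S$, with entries at most $1/\gamma(F)$, such that $\sum_i\alpha_i\nabla h_i(x^*)=0$. Lemma 3(3) and (C1) give

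$$\|\widetilde g_j\|\le\Big\|\sum_{i\in S}\alpha_i\big(\nabla h_i(x_i[t])-\nabla h_i(x^*)\big)\Big\|\le LH\,E^{1/d},$$

which proves (6).

By (6), the term added in (4) lies in $[0,E/8]$. Lemma 3(1) then gives

$$M[t+1]\le M[t]+\frac E8,\qquad D[t+1]\le\frac{D[t]}2+\frac E8 .$$

Adding these inequalities, we obtain

$$M[t+1]+D[t+1]\le m[t]+\frac32D[t]+\frac E4\le m[t]+E=s^*.$$

This completes the induction. ∎

**Proof of Theorem 2.** By Lemmas 4 and 5, $m[t]$ has a finite limit $s_\infty$, and all non-faulty states converge to it. Since $\psi$ is continuous, all non-faulty estimates converge to $x_\infty=\psi(s_\infty)$.

Let $\delta=Dist\big(0,K_{\gamma(\mathcal F)}(\mathcal N;\nabla h(x_\infty))\big)$, and suppose that $\delta>0$. For large $t$, each non-faulty gradient $\nabla h_i(x_i[t])$ is within $\delta/2$ of $\nabla h_i(x_\infty)$. Lemma 3(2) then gives $\|\widetilde g_j\|\ge\delta/2$ for every $j\in\mathcal N$, so

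$$m[t+1]\ge m[t]+\lambda[t]\min\{1,\delta/2\}^d .$$

Since $\sum_t\lambda[t]=\infty$, this contradicts Lemma 5. Hence $\delta=0$, and Lemma 2 gives $x_\infty\in Y$. ∎

*Remark.* The proof also allows each agent its own step sizes $\lambda_j[t]$, provided that $\max_{j\in\mathcal N}\lambda_j[t]\to0$ and $\sum_t\min_{j\in\mathcal N}\lambda_j[t]=\infty$. This holds for $\lambda_j[t]=1/(t+c_j)$ with arbitrary offsets $c_j\ge1$. In a complete network, BCS therefore also recovers from corrupted round counters, as long as the rounds stay synchronous.

## 6. IMPOSSIBILITY RESULTS

Both proofs in this section use the same $d+1$ cost functions. Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Define

$$q(x)=\begin{cases}L\|x\|^2/4&\text{if }\|x\|\le2,\\ L(\|x\|-1)&\text{otherwise.}\end{cases}$$

An agent has *type $a$* if its cost is $q(x-e_a)$. These costs satisfy the assumptions of Section 2.

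Suppose that a convex combination gives total weight $w_a$ to type $a$, and put $z=\sum_aw_ae_a$. Since $\|z-e_a\|\le\sqrt2<2$ for every $a$, the combination equals $L\|x-z\|^2/4$ plus a constant near $z$. By convexity,

$$\text{its unique minimizer is }(w_1,\dots,w_d). \tag{7}$$

### 6.1 Proof of Theorem 3

Suppose that a restartable $(\beta,\gamma)$-solver exists and that $\gamma(F_0)>\Gamma_{d+1}(F_0)$. By Definition 3, there are fault sets $B,F_1,\dots,F_d$ and reach sets

$$S_a=R_{j_a}(B\cup F_a),\quad 0\le a\le d,\qquad\text{with}\qquad|S_0\cap\dots\cap S_d|<\gamma(F_0).$$

We construct an execution with faulty set $B$ that does not settle.

**The costs.** If an agent $i\notin B$ lies outside some $S_a$ with $a\ge1$, give it one such type $a$. Otherwise give it type 0. For $a\ge1$, the set $S_a$ then has no agent of type $a$. The set $S_0$ has fewer than $\gamma(F_0)$ agents of type 0.

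**The scenarios.** In *scenario $a$*, the faulty set is $F_a$, and the agents of $S_a$ have the types just assigned. All other non-faulty agents have type 0 if $a\ge1$, and type 1 if $a=0$.

For $a\ge1$, scenario $a$ has no non-faulty agent of type $a$. In scenario 0, every admissible vector gives weight at least $\beta(F_0)$ to some agent of non-zero type. By (7), the valid outputs of scenario $a$ lie in the closed set $Z_a$, where

$$Z_a=\{x:x^{(a)}=0\}\quad(1\le a\le d),\qquad Z_0=\{x:x^{(1)}+\dots+x^{(d)}\ge\beta(F_0)\}.$$

These $d+1$ sets have no common point.

**Lemma 6.** *Fix $a$, a round, and any states of the agents outside $B$. From that round on, the faulty set $B$ can behave so that the estimate of $j_a$ converges to a point of $Z_a$.*

**Proof.** By the definition of a reach set, every link entering $S_a$ comes from $B\cup F_a$. Form a system with three groups of processes, all running the algorithm:

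- the agents of $S_a$, with their given states and types;
- a *real* copy of each agent outside $S_a\cup B$, with its given state and type;
- a *virtual* copy of each agent outside $S_a\cup F_a$, with an arbitrary state and its type in scenario $a$.

Messages within each group are delivered along the links of $G$. A message from $S_a$ to an outside agent is delivered to every copy of that agent. Agents of $S_a$ hear the real copies of $F_a\setminus B$ and the virtual copies of $B\setminus F_a$, and they hear nothing from $B\cap F_a$. Real copies hear nothing from $B$, and virtual copies hear nothing from $F_a$.

The agents of $S_a$ together with the real copies form an execution with faulty set $B$. The agents of $S_a$ together with the virtual copies form an execution of scenario $a$, started at the given round. The second execution settles, by restartability. So the estimate of $j_a\in S_a$ converges to a point of $Z_a$ in both. ∎

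Now let $B$ act in phases $\ell=1,2,\dots$. In phase $\ell$, it applies Lemma 6 to the current states with $a=\ell\bmod(d+1)$. It ends the phase, after at least one round, when the estimate of $j_a$ is within $1/\ell$ of $Z_a$. Each phase is finite.

If the non-faulty estimates in this execution had a common limit, it would lie in every $Z_a$. No such point exists, so Theorem 3 follows. ∎

### 6.2 Changing Costs in Complete Networks

In a complete network, the bound survives under a weaker requirement than restartability. Consider a possibly randomized algorithm with a prescribed initial state. Say that it *tracks* with parameters $(\beta,\gamma)$ if the following holds. Whenever the non-faulty costs are replaced at finitely many predetermined rounds, possibly none, the execution settles with probability 1. Here $Y$ is defined by the final costs. Every restartable solver tracks.

**Theorem 4.** *In a complete network with $n>(d+2)f$, suppose that $\gamma(F_0)>n-|F_0|-(d+1)f$ for some fault set $F_0$. Then no algorithm tracks with parameters $(\beta,\gamma)$. This holds even if faulty agents must run the algorithm faithfully and may only change their own costs at predetermined rounds.*

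In particular, Byzantine broadcast and signatures do not help.

**Proof.** Choose sets $B,F_1,\dots,F_d$ of size $f$, disjoint from each other and from $F_0$. Choose an agent $k$ outside all $d+2$ sets. Give $F_a$ type $a$ for $a\ge1$, and give every other agent outside $B$ type 0. All agents run the algorithm, and the agents of $B$ switch together between types 0 and 1. Let $\sigma[t]$ be the sum of the coordinates of $k$'s estimate in round $t$.

A run with finitely many switches may be viewed as an execution with any of the sets $F_a$ as its faulty set.

- If $B$ ends with type 0, take $a=1,\dots,d$ in turn. By (7), $\sigma[t]\to0$ almost surely.
- If $B$ ends with type 1, take $a=0$. Only $n-|F_0|-(d+1)f<\gamma(F_0)$ non-faulty agents have type 0. By (7), $\lim\sigma[t]\ge\beta(F_0)$ almost surely.

Let $B$ have type 0 in odd phases and type 1 in even phases. We choose the phase lengths inductively. Given the earlier phases, consider the run in which phase $\ell$ never ends. There is a round of this phase at which, with probability at least $1-2^{-\ell}$, we have $\sigma<\beta(F_0)/3$ if $\ell$ is odd, and $\sigma>2\beta(F_0)/3$ if $\ell$ is even. End phase $\ell$ at that round. Later switches do not affect this probability.

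In the run with all the switches, the Borel–Cantelli lemma shows that $\sigma[t]$ almost surely has no limit. But this run is an execution with faulty set $B$ in which no non-faulty cost ever changes. ∎

## 7. SCALAR ARGUMENTS

For $d=1$, the sign of $\widetilde g_j$ indicates where to move, so no curve is needed. We give two algorithms. They also show that the bound $\Gamma_2$ can be raised to $\Gamma_1$ if either restartability or the limit is given up.

**Gradient rule.** The state is the estimate. Agent $j$ computes $(\widetilde x_j,\widetilde g_j)=\mathrm{Exchange}(x_j[t],h_j'(x_j[t]))$ and sets

$$x_j[t+1]=\widetilde x_j-\lambda[t]\,\widetilde g_j ,$$

with step sizes as in Section 4.

In a complete network with $\gamma=|\mathcal N|-2f$, this is a small change to SBG. Let $\mu_-$ be the mean of the received gradients without the $f$ smallest and the $2f$ largest. Let $\mu_+$ be their mean without the $2f$ smallest and the $f$ largest. Then $\widetilde g_j$ is the point of $[\mu_-,\mu_+]$ nearest to 0.

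**Sign rule.** This rule must start at $t=0$ with $s_j[0]=0$. If $|s_j|<\pi/2$, the estimate is $\tan s_j$ and $g_j=h_j'(\tan s_j)$. Otherwise the estimate is 0 and $g_j=L\operatorname{sign}(s_j)$. Agent $j$ computes $(\widetilde s_j,\widetilde g_j)=\mathrm{Exchange}(s_j[t],g_j)$ and sets

$$s_j[t+1]=\widetilde s_j-\rho^t\operatorname{sign}(\widetilde g_j),\qquad\rho=9/10 .$$

**Theorem 5.** *Let $d=1$, $\Gamma_2\ge1$, $\gamma\le\Gamma_1$ and $\beta=\frac1{2\gamma}$.*

1. *Under the gradient rule, from any starting round and states, $x_i[t]-x_j[t]\to0$ and $Dist(x_j[t],Y)\to0$ for all $i,j\in\mathcal N$.*
2. *If also $\gamma\le\Gamma_2$, the gradient rule is a restartable $(\beta,\gamma)$-solver.*
3. *Under the sign rule, from its prescribed start, every execution settles. The error after $t$ iterations is $O(\rho^t)$, with a constant depending on the non-faulty costs.*

**Proof.** Write $K_{\gamma(\mathcal F)}(\mathcal N;\nabla h(x))=[r_-(x),r_+(x)]$. Both endpoints are continuous and non-decreasing in $x$. They are negative far to the left and positive far to the right. Put

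$$a=\min\{x:r_+(x)\ge0\},\qquad b=\max\{x:r_-(x)\le0\}.$$

Then $a\le b$, and $[a,b]\subseteq Y$ by Lemma 2. Define $m[t]$, $M[t]$ and $D[t]$ from the non-faulty states as before.

*Part 1.* We first show that

$$m[t]>b\quad\Longrightarrow\quad\widetilde g_j\ge r_-(m[t])>0\ \text{ for all }j\in\mathcal N. \tag{8}$$

Let $g$ be the family of non-faulty gradients in iteration $t$. By monotonicity, every element of $K_{\gamma(\mathcal F)}(\mathcal N;g)$ is at least $r_-(m[t])$. Lemma 3(2) gives $|\widetilde g_j|\ge r_-(m[t])$.

To find the sign, take $F$ and $S$ from Lemma 3(3). Since $|S|\ge\max\{\gamma(F),\gamma(\mathcal F)\}$, the mean $y$ of the $g_i$ over $S$ lies in both $K_{\gamma(F)}(S;g)$ and $K_{\gamma(\mathcal F)}(\mathcal N;g)$. Thus $y>0$ and $\widetilde g_jy\ge\widetilde g_j^{\,2}>0$. This proves (8).

Lemma 3(3) also gives $|\widetilde g_j|\le L$. Hence $D[t+1]\le D[t]/2+2L\lambda[t]$, and $D[t]\to0$.

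Fix $\epsilon>0$, and consider times late enough that $D[t]<\epsilon$ and $L\lambda[t]<\epsilon$. If $M[t]>b+2\epsilon$, then (8) gives $M[t+1]\le M[t]-\lambda[t]r_-(b+\epsilon)$. Otherwise $M[t+1]\le b+3\epsilon$. Since $\sum_t\lambda[t]=\infty$, eventually $M[t]\le b+3\epsilon$ holds forever. Thus $\limsup M[t]\le b$, and symmetrically $\liminf m[t]\ge a$.

*Part 2.* Take $x^*$ from Lemma 1. Suppose first that $m[t]\ge x^*$. By monotonicity, each set $K_{\gamma(F)}(S;g)$, with $S$ an $F$-core, contains a non-negative number. Lemma 3(3) then forces $\widetilde g_j\ge0$, so $M[t+1]\le M[t]$. If instead $m[t]<x^*$, then $M[t+1]\le x^*+\epsilon_t$, where $\epsilon_t=D[t]+L\lambda[t]\to0$.

It follows that $U[t]=\max\{M[t],x^*\}$ satisfies

$$x^*\le U[t']\le U[t]+\sup_{\tau\ge t}\epsilon_\tau\qquad\text{for all }t'\ge t .$$

So $U[t]$ is bounded and $\limsup U\le\liminf U$, which means that it converges. Symmetrically, $W[t]=\min\{m[t],x^*\}$ converges. The number $U[t]+W[t]-x^*$ lies in $[m[t],M[t]]$, and $D[t]\to0$. Hence all non-faulty estimates have a common limit. By the proof of part 1, it lies in $[a,b]$.

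*Part 3.* Put $a'=\arctan a$ and $b'=\arctan b$. Each $g_j$ is a non-decreasing function of $s_j$. The argument for (8) therefore shows that $m[t]>b'$ implies $\widetilde g_j>0$ for all $j\in\mathcal N$.

From $D[0]=0$ and $D[t+1]\le D[t]/2+2\rho^t$ we get $D[t]\le5\rho^t$. We claim that $M[t]\le b'+10\rho^t$. This holds at $t=0$, and the induction step has two cases.

- If $m[t]>b'$, then $M[t+1]\le M[t]-\rho^t\le b'+9\rho^t=b'+10\rho^{t+1}$.
- Otherwise, $M[t+1]\le b'+D[t]+\rho^t\le b'+6\rho^t\le b'+10\rho^{t+1}$.

Symmetrically, $m[t]\ge a'-10\rho^t$.

Finally, $|s_j[t+1]-s_j[t]|\le D[t]+\rho^t\le6\rho^t$. So the states converge to a common $s_\infty\in[a',b']$, with error at most $60\rho^t$. The tangent is Lipschitz on a neighborhood of $[a',b']$, and $\tan s_\infty\in[a,b]\subseteq Y$. ∎

## 8. DISCUSSION AND FUTURE WORK

For scalar arguments in a complete network, demanding both restartability and a limit costs $f$ weights. In a directed network it can cost almost all of them, even when $f=1$.

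To see this, partition the agents into $\{w\},B,F_0,F_1,A_0,A_1$, where $B$, $F_0$ and $F_1$ have size $f$, and $A_0$ and $A_1$ have size $k$. Let every agent of $Q=\{w\}\cup B\cup F_0\cup F_1$ have links to all agents. Add all links from $A_0$ to $B\cup F_1$, and all links from $A_1$ to $B\cup F_0$.

For $|X|\le2f$, some agent of $B\cup F_0\cup F_1$ lies outside $X$. Every reach set $R_j(X)$ therefore contains $(Q\cup A_0)\setminus X$ or $(Q\cup A_1)\setminus X$. This gives $\Gamma_2\ge1$ and $\Gamma_1\ge k+f+1=(n-f+1)/2$. On the other hand,

$$R_w(B\cup F_0)\cap R_w(B\cup F_1)=\{w\},$$

so $\Gamma_2(F_0)=1$. By Theorem 5, either requirement alone allows $(n-f+1)/2$ weights. By Theorem 3, the two together allow only one when $F_0$ is faulty.

### Open Problems

**Speed.** BCS is an exhaustive search, and we do not propose it as a practical method in high dimension. It remains to determine how fast a restartable solver with $\gamma=\Gamma_{d+1}$ can be when the agents exchange only states and gradients.

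**Local algorithms.** In incomplete networks, Exchange uses the topology and may relay exponentially many messages. We do not know the optimal $\gamma$ for restartable solvers in which each agent knows only its neighbors and sends short messages.

**Tracking in incomplete networks.** The faulty agents in Lemma 6 send inconsistent messages, which an algorithm with reliable memory might detect and remember. We do not know whether tracking algorithms can exceed $\Gamma_{d+1}$ in some directed network.

## APPENDIX

## A. PROOF OF LEMMA 1

For $x\in\mathbb R^d$, define

$$\Phi(x)=\bigcap_{(F,S)}K_{\gamma(F)}(S;\nabla h(x)),$$

where $F$ ranges over the fault sets and $S$ over the $F$-cores. This is a finite intersection of compact convex sets.

Consider any $d+1$ pairs $(F_a,S_a)$, with repetitions allowed, and let $T=\bigcap_aS_a$. By (3), $|T|\ge\Gamma_{d+1}(F_a)\ge\gamma(F_a)$ for every $a$. So the mean of $\nabla h_i(x)$ over $T$ lies in all $d+1$ corresponding sets. By Helly's theorem, $\Phi(x)\ne\emptyset$.

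The map $\Phi$ has a closed graph, because the gradients are continuous and the sets of weights are compact. Its values lie in the closed ball $\mathbb B_L$ of radius $L$ about 0.

A finite convex function with a non-empty compact set of minimizers has bounded sublevel sets [14, Corollary 8.7.1]. We may therefore choose $r>0$ such that

$$\langle\nabla h_i(x),x\rangle\ge h_i(x)-h_i(0)>0\qquad\text{whenever }\|x\|=r\text{ and }i\in\mathcal N. \tag{9}$$

Let $P$ be the Euclidean projection onto $\mathbb B_r$. On $\mathbb B_r\times\mathbb B_L$, the map

$$(x,y)\mapsto\{P(x-y)\}\times\Phi(x)$$

has a closed graph and non-empty convex values. By Kakutani's theorem, there is a pair $(x^*,y)$ with $x^*=P(x^*-y)$ and $y\in\Phi(x^*)$.

If $y\ne0$, the first condition forces $\|x^*\|=r$ and $y=-cx^*$ for some $c>0$. Then $\langle y,x^*\rangle<0$. But $y$ is a convex combination of non-faulty gradients at $x^*$, which contradicts (9). Hence $0\in\Phi(x^*)$. ∎

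## B. PROOF OF LEMMA 2

By assumption, the polytope

$$\Big\{\boldsymbol\alpha\in[0,1/\gamma]^{\mathcal N}:\ \sum_i\alpha_i=1,\ \sum_i\alpha_i\nabla h_i(x)=0\Big\}$$

is non-empty. Let $\boldsymbol\alpha$ be one of its vertices. By convexity, $x$ minimizes $\sum_i\alpha_ih_i$.

There are $d+1$ equality constraints, so at most $d+1$ entries of $\boldsymbol\alpha$ lie strictly between 0 and $1/\gamma$. Call these entries *fractional*. Suppose that exactly $\gamma-k$ entries equal $1/\gamma$. If $k=0$, we are done.

Otherwise, the fractional entries sum to $k/\gamma$, so there are more than $k$ of them. After the $k-1$ largest are removed, the remaining ones sum to at least $1/\gamma$. Hence the $k$-th largest fractional entry is at least $\frac1{(d+1)\gamma}$. The $k$ largest fractional entries and the $\gamma-k$ full entries are the required $\gamma$ entries. ∎

## C. CONSTRUCTION OF THE CURVE

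The Peano–Hilbert curve maps $[0,1]$ onto $[0,1]^d$ and is Hölder continuous with exponent $1/d$ [16]. For $d=1$, take the identity. Join its two ends to the origin by segments and rescale the parameter. This gives a surjection $\phi:[0,1]\to[0,1]^d$ with the same Hölder exponent and with $\phi(0)=\phi(1)=0$.

Let $z_0,z_1,\dots$ be a nearest-neighbor walk on $\mathbb Z^d$ that visits every lattice point infinitely often. For example, tour the lattice points of $[-1,1]^d$, then those of $[-2,2]^d$, and so on. Set $\psi(s)=z_0$ for $s<0$. For integers $k\ge0$ and $\tau\in[0,1]$, set

$$\psi(2k+\tau)=z_k+\phi(\tau),\qquad\psi(2k+1+\tau)=(1-\tau)z_k+\tau z_{k+1}.$$

The pieces agree at their endpoints and share a Hölder constant for the exponent $1/d$. An interval of length at most 1 is covered by two consecutive pieces, which gives (C1). Every point of $\mathbb R^d$ lies in $z_k+[0,1]^d$ for infinitely many $k$, which gives (C2). ∎
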